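# Volume of approximate solution sets in convex vector optimization with set-valued functions, and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the set of $\varepsilon$-weak efficient solutions of a convex vector optimization problem on a convex body in $R^n$ can shrink as $\varepsilon$ decreases. Let $v(\varepsilon)$ be its volume. For two continuous convex criteria we prove that $v(\lambda\varepsilon)\le(2\lambda^n-1)v(\varepsilon)$ for all $\lambda\ge1$, and this is sharp for every $n$ and $\lambda$. A bound $v(\lambda\varepsilon)\le c\lambda^nv(\varepsilon)$, with $c$ depending only on the dimensions, holds for three criteria and for any fixed number of criteria in the plane. In the remaining cases we prove it up to a logarithmic factor. For convex set-valued objectives with at least two criteria and $n\ge2$, no such constant exists. If these objectives are 1-Lipschitz on the unit ball, the best factor has order $\log(1/\varepsilon)$ in the plane. In $R^n$ it grows more slowly than every power of $1/\varepsilon$ if and only if the Kakeya conjecture, in its Minkowski form, holds in $R^n$.

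**Keywords** Vector optimization · Set-valued function · Approximate solution · Volume inequality · Kakeya set

**Mathematics Subject Classification** 90C29 · 90C25 · 52A40 · 42B25

## 1 Introduction

An algorithm for vector optimization stops at a positive tolerance, so the sets it actually explores are sets of approximate solutions. These were introduced by Kutateladze [11] and Loridan [12], and studied for convex problems by Deng [4] and by Dutta and Vetrivel [5]. Rong and Wu [17] treated set-valued objectives. For set-valued problems, Qiu and Yang [16] described the $\varepsilon$-weak efficient solutions by a nonlinear scalarization, studied their convergence as $\varepsilon\to0$, and proved connectedness under quasiconvexity and compactness. Topological properties of solution sets are still being investigated; see [2,6]. Quantitative work, such as [3,14], mostly counts the points needed to approximate the frontier in the outcome space.

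Here we consider the size of the approximate solution set in the decision space. What fraction of the approximate solutions survives when the tolerance is reduced? For one convex criterion in $n$ variables, a homothety about a minimizer shows that the volume $v(\varepsilon)$ satisfies

$$v(\lambda\varepsilon)\le\lambda^nv(\varepsilon),\qquad \lambda\ge1. \tag{1}$$

Inequalities of this type underlie the analysis of adaptive random search [15] and simulated annealing [7]. Kneser [10] proved the same inequality for the parallel sets of an arbitrary compact set. With several criteria, the approximate solution set is a nonconvex union of convex sets of different shapes, which shrink toward different points. Neither argument then applies, and we know of no analogue of (1) in the literature.

Our first aim is to find this analogue for continuous convex vector-valued functions on a convex body. For two criteria the optimal factor is exactly $2\lambda^n-1$ (Theorem 3.1). For three criteria, and for a fixed number of criteria in the plane, it is at most a constant times $\lambda^n$. For $m$ criteria in general we lose at most $m-2$ powers of a logarithm (Section 4). We do not know whether this loss is necessary when $m\ge4$ and $n\ge3$.

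Our second aim is to decide whether these results extend to set-valued functions, as the results discussed in [16] do. They do not: for $n\ge2$, even polyhedral problems with two criteria admit no uniform bound (Theorem 5.1). For convex 1-Lipschitz set-valued functions on the unit ball, we bound the best factor from above and below by the constant of the Kakeya problem (Theorem 6.1). This gives its exact order in the plane and, by the theorem of Wang and Zahl [22], a subpolynomial bound in $R^3$. In every dimension $n\ge2$, the validity of (1) for these problems up to a subpolynomial factor is equivalent to the Minkowski form of the Kakeya conjecture.

## 2 Preliminary

Throughout, $A\subset R^n$ is a compact convex set with nonempty interior, $C=R^m_+$ and $e=(1,\dots,1)$. The function $F:A\to2^{R^m}$ is upper semicontinuous, has nonempty compact values, and is *convex*:

$$(1-t)F(x)+tF(x')\subseteq F((1-t)x+tx')+C,\qquad x,x'\in A,\ t\in[0,1].$$

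A single-valued $F$ is written $f=(f_1,\dots,f_m)$; its components are continuous and convex. We call $F$ *1-Lipschitz* if $F(x)+|x-x'|e\subseteq F(x')+C$ for all $x,x'\in A$, where $|\cdot|$ is the Euclidean norm.

**Definition 2.1** [16] For $\varepsilon\ge0$, a point $x\in A$ is an *$\varepsilon e$-weak efficient solution* if some $y\in F(x)$ satisfies $F(A)\cap(y-\varepsilon e-\operatorname{int}C)=\emptyset$. We denote the set of these points by $W(\varepsilon)$, and put $v(\varepsilon)=\operatorname{vol}W(\varepsilon)$.

The set $U=F(A)+C$ is closed and convex. Define

$$\gamma(y)=\max\{t:y-te\in U\},\qquad g(x)=\min_{y\in F(x)}\gamma(y).$$

Thus $-\gamma(q)$ is the optimal value of the scalarized problem $(P_q)$ of [16]. For single-valued functions, $g$ is the merit function studied in [20]. The function $\gamma$ is continuous and nondecreasing, it vanishes exactly on $\operatorname{bd}U$, and $\gamma(y+te)=\gamma(y)+t$.

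Each $b\in\operatorname{bd}U$ has a *normal*, that is, a vector $l\ge0$ with $\sum_il_i=1$ and $l\cdot(y-b)\ge0$ for all $y\in U$. For such a normal,

$$\gamma(y)\le l\cdot(y-b),\qquad y\in R^m. \tag{2}$$

**Lemma 2.1**

(i) *$W(\varepsilon)=\{x\in A:g(x)\le\varepsilon\}$. This set is compact, and $v$ is right continuous.*

(ii) *For each $x\in A$ there is $z\in A$ such that $g(z+t(x-z))\le tg(x)$ for all $t\in[0,1]$.*

(iii) *If $F$ is 1-Lipschitz, then so is $g$.*

*Proof* The condition in Definition 2.1 says that $y-\varepsilon e\notin\operatorname{int}U$, or $\gamma(y)\le\varepsilon$. The graph of $F$ is compact, so (i) follows.

For (ii), take $y\in F(x)$ with $\gamma(y)=g(x)$. Put $b=y-g(x)e\in\operatorname{bd}U$ and choose $z$ with $b\in F(z)+C$. By convexity, $b+tg(x)e\in F(z+t(x-z))+C$, and $\gamma$ equals $tg(x)$ at this point.

Part (iii) follows from the properties of $\gamma$. □

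**Lemma 2.2** *Let $F=f$ be single-valued. For $a\in U$ and $r\ge0$ put*

$$L_a(r)=\{x\in A:f(x)\le a+re\},\qquad p_a(r)=\operatorname{vol}L_a(r).$$

*Then $L_a(r)\subseteq W(r+\gamma(a))$. For $\lambda\ge1$ and $0<r<r'$,*

$$p_a(\lambda r)\le\lambda^np_a(r),\qquad p_a(\lambda r')-p_a(\lambda r)\le\lambda^n\big(p_a(r')-p_a(r)\big).$$

*Proof* The inclusion follows from the monotonicity of $\gamma$. The sets $L_a(r)$ are nonempty and convex, and $(1-t)L_a(r)+tL_a(r')\subseteq L_a((1-t)r+tr')$. By the Brunn–Minkowski inequality, $w=p_a^{1/n}$ is concave, nonnegative and nondecreasing on $[0,\infty)$. Hence $w(\lambda r)\le\lambda w(r)$ and $w'(\lambda r)\le w'(r)$ almost everywhere. The first inequality follows at once. The second follows by integrating $p_a'(\lambda r)\le\lambda^{n-1}p_a'(r)$. □

**Remark 2.1** Convexity cannot be weakened to quasiconvexity. For the scalar function $\min\{|x|/\eta,1\}$ on $[-1,1]$, with $0<\eta<1$, we have $v(1/2)=\eta$ and $v(1)=2$.

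We next recall the facts needed about Kakeya sets. Let $B$ be the closed unit ball of $R^n$, and let $E^\delta=E+\delta B$. We write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $n$. For bounded $E$, the volume of $E^\delta$ is comparable to $\delta^n$ times the largest size of a $\delta$-separated subset of $E$. Consequently,

$$\operatorname{vol}E^{t\delta}\lesssim t^n\operatorname{vol}E^\delta,\qquad \operatorname{vol}(\Pi E)^\delta\lesssim t^n\operatorname{vol}E^\delta \tag{3}$$

for $t\ge1$ and every $t$-Lipschitz map $\Pi:E\to R^n$.

**Definition 2.2** A *Kakeya set* is a bounded subset of $R^n$ that contains a unit segment in every direction. For $0<\delta<1$ put

$$K_n(\delta)=\sup\{1/\operatorname{vol}E^\delta:\ E\text{ is a Kakeya set}\}.$$

By the *Minkowski form of the Kakeya conjecture in $R^n$* we mean the statement that $K_n(\delta)=O(\delta^{-\eta})$ for every $\eta>0$.

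Clearly $K_n(\delta)\gtrsim1$. By (3), changing $\delta$ by a constant factor changes $K_n(\delta)$ by at most a constant factor.

**Lemma 2.3**

(i) [9] *$K_2(\delta)\gtrsim\log(1/\delta)$.*

(ii) [22] *The Minkowski form of the Kakeya conjecture holds in $R^3$.*

(iii) [8,19] *Let $\Omega$ consist of $N\ge2$ equally spaced unit vectors in $R^2$, and let*
$$Mu(x)=\sup_{\omega\in\Omega,\,r>0}\frac1{2r}\int_{-r}^r|u(x+t\omega)|\,dt.$$
*Then $\operatorname{vol}\{Mu\ge s\}\lesssim s^{-2}\log N\,\|u\|_2^2$ for $s>0$.*

(iv) [18, Chapter X] *For each $\eta>0$ there are $N$ rectangles of size $1\times N^{-1}$, for some $N\ge2$, whose union has area less than $\eta$ and whose translates by two units along their long sides are pairwise disjoint.*

## 3 A sharp inequality for two criteria

**Theorem 3.1** *Let $f_1,f_2$ be continuous convex functions on $A$. Then, for all $\varepsilon>0$ and $\lambda\ge1$,*

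$$v(\lambda\varepsilon)\le(2\lambda^n-1)\,v(\varepsilon).$$

*Proof* We find a correction $J$ such that $v+J$ is a sum of terms that scale as in Lemma 2.2.

Put $\mu_i=\min_Af_i$. Parametrize $\operatorname{bd}U$ by

$$a(s)=(\beta(s)+s,\beta(s)),\qquad \beta(s)=\min\{t:(t+s,t)\in U\},\qquad s\in R.$$

Both coordinates of $a$ are convex; $a_1$ is nondecreasing and $a_2$ is nonincreasing. Let $-\alpha$ be the right derivative of $\beta$. Then $\alpha$ is nonincreasing with values in $[0,1]$, and $a_1'=1-\alpha$, $a_2'=-\alpha$ almost everywhere.

Since $f(A)$ is compact, $a_1=\mu_1$ and $\alpha=1$ for large negative $s$, while $a_2=\mu_2$ and $\alpha=0$ for large positive $s$. Set $\alpha(-\infty)=1$ and $\alpha(+\infty)=0$. Define a finite measure on $R$ by

$$d\nu=\alpha(1-\alpha)\,ds=\alpha\,da_1=-(1-\alpha)\,da_2.$$

Fix $y\in U$ and put $s_0=y_1-y_2$, so that $y=a(s_0)+\gamma(y)e$. The set

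$$I(y,r)=\{s:y\le a(s)+re\}$$

is empty if $r<\gamma(y)$. Otherwise it is an interval with endpoints $s_-(r)\le s_0\le s_+(r)$. We have $s_-(r)=-\infty$ if $y_1-r\le\mu_1$, and $a_1(s_-(r))=y_1-r$ if not. The same holds for $s_+$ and $a_2$.

Each $a_i$ is strictly monotone where it exceeds $\mu_i$. Changing variables therefore gives, for $r\ge\gamma(y)$,

$$\nu([s_-(r),s_0])=\int_{\gamma(y)}^r\alpha(s_-(t))\,\mathbf 1_{\{y_1>\mu_1+t\}}\,dt,$$

$$\nu([s_0,s_+(r)])=\int_{\gamma(y)}^r\big(1-\alpha(s_+(t))\big)\,\mathbf 1_{\{y_2>\mu_2+t\}}\,dt.$$

Put $j(y,t)=\alpha(s_-(t))-\alpha(s_+(t))$ for $t\ge\gamma(y)$, and $j(y,t)=0$ otherwise. This function is nondecreasing in $t$, and $0\le j(y,t)\le\mathbf 1_{\{\gamma(y)\le t\}}$. Since $y_i\le\mu_i+t$ implies $\gamma(y)\le t$, the two formulas yield, for every $r\ge0$,

$$\int_0^r\big(\mathbf 1_{\{\gamma(y)\le t\}}+j(y,t)\big)\,dt=\nu(I(y,r))+\sum_{i=1}^2\int_0^r\mathbf 1_{\{y_i\le\mu_i+t\}}\,dt. \tag{4}$$

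Now set

$$J(t)=\int_Aj(f(x),t)\,dx,\qquad q_i(t)=\operatorname{vol}\{x\in A:f_i(x)\le\mu_i+t\}.$$

Then $J$ is nondecreasing and $0\le J\le v$. Each $q_i$ has the form $p_a$, with $a_i=\mu_i$ and the other coordinate large. Put $y=f(x)$ in (4) and integrate over $A$. For $0<r<r'$ we obtain

$$\int_r^{r'}(v+J)\,dt=\int\big(p_{a(s)}(r')-p_{a(s)}(r)\big)\,d\nu(s)+\int_r^{r'}(q_1+q_2)\,dt.$$

By Lemma 2.2, replacing $r,r'$ by $\lambda r,\lambda r'$ multiplies the right side by at most $\lambda^{n+1}$. Hence $(v+J)(\lambda t)\le\lambda^n(v+J)(t)$ for almost every $t>0$. For these $t$, using $J(t)\le J(\lambda t)$ and $J\le v$,

$$v(\lambda t)\le\lambda^nv(t)+(\lambda^n-1)J(t)\le(2\lambda^n-1)v(t).$$

Right continuity of $v$ extends the inequality to all $t>0$. □

**Example 3.1** The factor $2\lambda^n-1$ is optimal for every $n$ and $\lambda$.

Let $\Sigma$ be an $n$-simplex with barycentric coordinates $\xi_1,\dots,\xi_{n+1}$. For $i=1,2$, let $\Sigma_i$ be its dilate by $\lambda$ about the $i$th vertex. Take $A\supseteq\Sigma_1\cup\Sigma_2$ and $M>0$, and put

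$$f_i=\max\Big\{1-\xi_i,\ \max_{k\ne i}(-M\xi_k)\Big\},\qquad i=1,2.$$

Then $\min f_i=0$ and $f_i\le\lambda$ on $\Sigma_i$. Thus $\Sigma_i\subseteq W(\lambda)$. Since $\Sigma_1\cap\Sigma_2=\Sigma$, we get $v(\lambda)\ge(2\lambda^n-1)\operatorname{vol}\Sigma$.

The first two vertices have outcomes $(0,1)$ and $(1,0)$. So every $x\in W(1)$ satisfies $f_1(x)\le1$, or $f_2(x)\le1$, or $f(x)\le2e$. In each case $\xi_k(x)\ge-2/M$ for all $k$. Hence $\limsup_{M\to\infty}v(1)\le\operatorname{vol}\Sigma$.

**Remark 3.1** Theorem 3.1 requires no smoothness, strict convexity or bound on trade-offs. It says that a uniformly chosen $\varepsilon e$-weak efficient solution remains a solution at tolerance $\varepsilon/\lambda$ with probability at least $1/(2\lambda^n-1)$. Example 3.1 shows that (1) itself fails for two criteria.

## 4 Several criteria

In this section $F=f$ is single-valued. We cover the approximate solution set by sets $L_a$ whose smaller copies have controlled overlap. This is in the spirit of economic cap coverings [1], with orthants in place of half-spaces.

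Translate the criteria so that $\min_Af_i=0$ for all $i$, and put $R=\max_i\max_Af_i$. Let $\Gamma=\operatorname{bd}U\cap[0,R]^m$. For each $x\in A$,

$$f(x)=b+g(x)e\quad\text{with }b\in\Gamma. \tag{5}$$

Fix a normal for each $b\in\Gamma$, and assign $b$ to *class $i$*, where $i$ is an index with $l_i\ge1/m$. The classes are treated alike, so we describe the constructions for class 1.

**Theorem 4.1** *Let $m\ge2$. There is a constant $c_m$, depending only on $m$, such that for all $\varepsilon>0$ and $\lambda\ge1$,*

$$v(\lambda\varepsilon)\le c_m\,n^{m-1}\log^{m-2}\!\Big(2+\frac{nR}{\varepsilon}\Big)\,\lambda^nv(\varepsilon).$$

*Proof* Rescale $f$ so that $\varepsilon=N:=m(n+1)$. In these units put $r=mn$ and $\kappa=\lceil\log_2(2+R)\rceil$.

Let $b$ belong to class 1 and have normal $l$. Put $d_1=d_2=1$. For $k\ge3$, let $d_k$ be the largest of $1,2,4,\dots,2^\kappa$ with $l_kd_k\le1$. Round each $b_k$ up to a multiple $a_k$ of $d_k$. By (2), the resulting point $a\in U$ satisfies

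$$\gamma(a)\le l\cdot(a-b)\le m.$$

Call $(a_1;\,d_3,a_3;\,\dots;\,d_m,a_m)$ the *type* of $b$. For each type that occurs, retain one point $a$ with the largest second coordinate. Do this in every class, and let $\mathcal N$ be the finite family retained. Every $b\in\Gamma$ lies below some member of $\mathcal N$. By (5) and Lemma 2.2,

$$W(\lambda\varepsilon)\subseteq\bigcup_{a\in\mathcal N}L_a(\lambda\varepsilon),\qquad L_a(r)\subseteq W(\varepsilon). \tag{6}$$

We bound the overlap of the sets $L_a(r)$. Suppose that $y\in U$ and $y\le a+re$, where $a$ was retained from a point $b$ of class 1. Since $l\cdot(y-b)\ge0$, we have $l\cdot(a+re-y)\le N$. Thus

$$0\le l_k(a_k+r-y_k)\le N\qquad\text{for every }k.$$

Given $y$, this leaves at most $mN+1$ values for $a_1$. For $k\ge3$ and a given $d_k<2^\kappa$, we have $l_kd_k>1/2$, which leaves at most $2N+1$ values for $a_k$. If $d_k=2^\kappa$, then $a_k\in\{0,2^\kappa\}$. Counting all classes, the overlap is at most

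$$M=m(mN+1)\big((2N+1)(\kappa+1)\big)^{m-2}.$$

Therefore, by (6) and Lemma 2.2,

$$v(\lambda\varepsilon)\le\Big(\frac{\lambda\varepsilon}{r}\Big)^n\sum_{a\in\mathcal N}p_a(r)\le\Big(1+\frac1n\Big)^n\lambda^nM\,v(\varepsilon).$$

Undoing the rescaling gives the assertion. □

For three criteria the logarithm can be removed.

**Theorem 4.2** *Let $m=3$. Then, for all $\varepsilon>0$ and $\lambda\ge1$,*

$$v(\lambda\varepsilon)\le75\,(2\lambda+3)^n\,v(\varepsilon).$$

*Proof* Rescale so that $\varepsilon=2$. We construct a finite family $\mathcal N\subset U$ with three properties:

(a) $\gamma(a)\le1$ for all $a\in\mathcal N$;

(b) every $b\in\Gamma$ satisfies $b\le a+3e$ for some $a\in\mathcal N$;

(c) every $y\in U$ satisfies $y\le a+e$ for at most 75 members of $\mathcal N$.

These suffice. Indeed, (5) and Lemma 2.2 then give

$$v(2\lambda)\le\sum_{a\in\mathcal N}p_a(2\lambda+3)\le(2\lambda+3)^n\sum_{a\in\mathcal N}p_a(1)\le75(2\lambda+3)^nv(2).$$

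Let $b$ belong to class 1 and have normal $l$. The points with $b_1<3$ are all covered, in the sense of (b), by $(0,R,R)\in\operatorname{bd}U$.

Suppose that $b_1\ge3$, and put $j=\lfloor b_1\rfloor-2$. The function

$$\psi(s)=\min\{t:(t,b_2+s,b_3+s)\in U\},\qquad s\ge0,$$

is convex and continuous, with $\psi(0)=b_1$ and $\psi(R)=0$. Choose $s\in(0,R]$ with $\psi(s)=j$. Put $b'=(j,b_2+s,b_3+s)\in\operatorname{bd}U$, and let $l'$ be a normal at $b'$. The inequalities $l'\cdot(b-b')\ge0$ and $l\cdot(b'-b)\ge0$ give

$$l_1'\ge\frac{s}{s+b_1-j}\ge l_1\ge\frac13.$$

Put $a(b)=(j,\lceil b_2'\rceil,\lceil b_3'\rceil)$. By (2), $\gamma(a(b))\le1$. If $y\in U$ and $y\le a(b)+e$, then

$$0\le l'\cdot(y-b')\le l_1'(y_1-j)+2(1-l_1').$$

Hence $j-4\le y_1\le j+1$. So each $y$ is concerned with at most six values of $j$.

Fix $j$. Among the finitely many points $a(b)$ with this $j$, choose a minimal subfamily $\mathcal N_j$ such that each corresponding $b$ satisfies $(b_2,b_3)\le(a_2,a_3)$ for some $a\in\mathcal N_j$. This gives (b), since $b_1<j+3$. By minimality, $\mathcal N_j$ can be ordered so that the integers $a_2$ strictly increase and the integers $a_3$ strictly decrease.

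Suppose that $y\in U$ satisfies $y\le a^k+e$ for five members $a^1,\dots,a^5$, listed in this order. Then

$$y_2\le a_2^1+1\le a_2^2,\qquad y_3\le a_3^5+1\le a_3^4.$$

By minimality, some $b$ is covered by $a^3$ and by no other member. It must satisfy $b_2>a_2^2$ and $b_3>a_3^4$. Also $b_1\ge j+2>y_1$. Thus $b\in y+\operatorname{int}C\subseteq\operatorname{int}U$, which contradicts $b\in\operatorname{bd}U$.

Each class therefore contributes at most $6\cdot4+1=25$ to the count in (c). Taking the three classes together completes the construction. □

**Corollary 4.1** *If $n=2$ and $m\ge3$, then*

$$v(\lambda\varepsilon)\le1875\binom m3\lambda^2v(\varepsilon).$$

*For general $n$, the exponent $m-2$ of the logarithm in Theorem 4.1 may be replaced by $\min\{m-2,n-1\}$, with a constant depending on $n$ and $m$.*

*Proof* We use Helly's theorem, as Ward [23] did for exact solutions. A point $x$ lies in $W(\varepsilon)$ if and only if the convex sets $\{z\in A:f_i(z)<f_i(x)-\varepsilon\}$ have no common point. So for $m\ge n+1$, $W(\varepsilon)$ is the union of the corresponding sets of the subproblems with $n+1$ criteria. Apply Theorem 4.2 or Theorem 4.1 to each subproblem and add the inequalities. □

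## 5 Approximate solution sets of set-valued problems

The preceding proofs use the fact that each decision has one outcome, which restricts how the sets $L_a$ can overlap. The next lemma shows how much freedom there is without this fact.

**Lemma 5.1** *Let $\Phi$ be a finite family of at least two continuous convex functions $\varphi:A\to[0,\infty)$. Join two of them if they have a common zero, and assume that the resulting graph is connected. Then for each $m\ge2$ there is a convex $F:A\to2^{R^m}$ with*

$$g=\min_{\varphi\in\Phi}\varphi.$$

*If every $\varphi$ is 1-Lipschitz, then so is $F$. If $A$ is a polytope and every $\varphi$ is piecewise linear, then the graph of $F$ is a polytope.*

*Proof* It suffices to treat $m=2$, since repeating the second coordinate does not change $g$. List the functions, with repetitions, as $\varphi_1,\dots,\varphi_N$ so that consecutive ones have a common zero. Let $H$ be a common upper bound for them on $A$.

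Choose a convex polygonal set $P=P+C\subset R^2$ with $N$ edges, the first and last being rays parallel to the axes. Write

$$P=\{y:s_k(y)\ge0,\ k=1,\dots,N\},$$

where $s_k$ is affine and nondecreasing, vanishes on the $k$th edge, and satisfies $s_k(y+te)=s_k(y)+t$. After a large dilation of $P$, we may assume two things. At the common vertex of edges $k$ and $k+1$, all the other $s_j$ are at least $H$. At some point $u^k$ of edge $k$, all $s_j$ with $j\ne k$ are at least $H$.

Define

$$P(x)=\{y:s_k(y)\ge\varphi_k(x)\text{ for all }k\},\qquad F(x)=P(x)\cap(Me-C).$$

Both coordinates are bounded below on $P$. Hence, for large $M$, replacing a coordinate greater than $M$ by $M$ preserves membership in $P(x)$. Thus $F(x)+C=P(x)$. The graph of $F$ is compact and convex. The statements about Lipschitz and piecewise linear data follow directly from the definition of $P(x)$.

The convex set $U=\bigcup_xP(x)$ is contained in $P$. It contains the vertex between edges $k$ and $k+1$, because $\varphi_k$ and $\varphi_{k+1}$ have a common zero. Therefore $U=P$ and $\gamma=\min_ks_k$. This gives $g(x)\ge\min_k\varphi_k(x)$. Conversely, $u^k+\varphi_k(x)e$ belongs to $P(x)$, so $g(x)\le\varphi_k(x)$ for each $k$. □

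**Theorem 5.1** *Let $n,m\ge2$. The ratio $v(2\varepsilon)/v(\varepsilon)$ is unbounded over convex set-valued problems, even over those whose graph is a polytope.*

*Proof* Let $n=2$. Take the rectangles of Lemma 2.3(iv), and let $A$ be a square containing their fivefold dilates about their centers. Let $\Phi$ consist of the gauges of the rectangles about their centers, together with the functions $M\operatorname{dist}_\infty(\cdot,I)$, where $I$ runs through the segments joining pairs of centers.

Apply Lemma 5.1. For large $M$ we have $v(1)<2\eta$. The set $W(5)$ contains the disjoint translates, so $v(5)\ge1$. Hence one of the ratios $v(2)/v(1)$, $v(4)/v(2)$, $v(8)/v(4)$ is at least $(2\eta)^{-1/3}$.

For $n>2$, take the product with a cube. □

## 6 Relations between approximate solutions and Kakeya sets

In view of Theorem 5.1, a quantitative statement for set-valued functions needs a normalization.

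**Definition 6.1** Let $D_{n,m}(\varepsilon)$ be the least constant such that

$$v(\lambda\varepsilon)\le D_{n,m}(\varepsilon)\,\lambda^n\,v(\varepsilon)$$

for all $\lambda\ge1$ and all convex 1-Lipschitz $F:B\to2^{R^m}$.

**Theorem 6.1** *Let $n,m\ge2$ and $0<\varepsilon\le1/2$. Then*

$$K_n(\sqrt\varepsilon)\lesssim D_{n,m}(\varepsilon)\lesssim K_n(\varepsilon)\log^2(1/\varepsilon).$$

*The implied constants depend only on $n$.*

We need a standard extension of Definition 2.2 to partial sets of directions.

**Lemma 6.1** *Let $0<\delta\le1/2$. Suppose that a bounded set $E$ contains a unit segment in every direction of a compact set $\Omega\subset S^{n-1}$ of normalized measure $\omega$. Then*

$$\omega\lesssim K_n(\delta)\log(1/\delta)\operatorname{vol}E^\delta.$$

*Proof* Assume $\omega>0$, and take a $\delta$-net of the sphere with $\lesssim\delta^{1-n}$ points. A given point misses $k$ independent random rotations of $\Omega$ with probability at most $\exp(-k\omega)$. So some $k\lesssim\omega^{-1}\log(1/\delta)$ rotations of $\Omega$ cover the net. The same rotations of $E^\delta$ together form a Kakeya set. Thus $1/K_n(\delta)\le k\operatorname{vol}E^{2\delta}$, and (3) applies. □

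*Proof of Theorem 6.1* **Upper bound.** Put

$$\rho=\varepsilon/4,\qquad \tau=1/(2\lambda),\qquad S=W(\varepsilon/2).$$

The set $(1-\rho)S+\rho B$ lies in $B$ and within distance $\varepsilon/2$ of $S$. By Lemma 2.1(iii) it is contained in $W(\varepsilon)$. Hence

$$\operatorname{vol}S^\rho\lesssim v(\varepsilon). \tag{7}$$

Let $G$ be the compact set of pairs $(x,z)\in W(\lambda\varepsilon)\times B$ such that

$$[z,\,z+\tau(x-z)]\subseteq S. \tag{8}$$

By Lemma 2.1(ii), every $x\in W(\lambda\varepsilon)$ occurs in such a pair. The points $x$ that occur with $|x-z|_\infty\le\rho/\tau$ lie in $S^{\sqrt n\rho/\tau}$. By (3), their volume is $\lesssim\tau^{-n}\operatorname{vol}S^\rho$.

Cover the other pairs by $\lesssim\log(1/\rho)$ compact groups. In each group, a fixed signed coordinate of $x-z$ equals $|x-z|_\infty$ and lies in $[d,2d]$, where $d$ is a fixed power of two with $\rho/(2\tau)\le d\le1$. Consider one group, and assume that this coordinate is $x_n-z_n$.

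Tile $R^n$ by closed cubes $Q$ of side $\tau d$. Let $X_Q$ be the set of $x$ that occur in this group with $z\in Q$. Let $Q'$ be the concentric cube of side $10\tau d$. Fix $Q$ and move the origin to its center. For these pairs,

$$|z|_\infty\le\tau d/2,\qquad |x|_\infty\le9d/4,\qquad 3d/4\le x_n\le9d/4.$$

Fix $h\in[3d/4,9d/4]$. Let $X_{Q,h}$ be the slice of $X_Q$ at $x_n=h$, and let $T$ be the union of the corresponding segments (8). Then $T$ lies in the convex region

$$\{u:\ |u|_\infty\le3\tau d,\ u_n\le2h/3\}.$$

Since $\rho\le2\tau d$, we have $T^\rho\subseteq S^\rho\cap Q'$. On this region the projective map

$$\Pi(u)=\frac{u}{1-u_n/h}$$

has Lipschitz constant $\lesssim1$. Moreover, when $x_n=h$,

$$\Pi(z+t(x-z))=\Pi(z)+\frac{t}{(1-t)(1-z_n/h)}\,x.$$

So $\Pi$ takes the segment (8) to a segment parallel to $x$, of length at least $\tau d/2$. The set $E=\frac{2}{\tau d}\Pi(T)$ therefore contains a unit segment in each direction $x/|x|$ with $x\in X_{Q,h}$. These directions have measure $\gtrsim d^{1-n}\operatorname{vol}_{n-1}X_{Q,h}$. By (3) and $\tau d\le1$,

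$$\operatorname{vol}E^\rho\lesssim(\tau d)^{-n}\operatorname{vol}(S^\rho\cap Q').$$

Apply Lemma 6.1 and integrate over $h$. This gives

$$\operatorname{vol}X_Q\lesssim\tau^{-n}K_n(\rho)\log(1/\rho)\operatorname{vol}(S^\rho\cap Q').$$

The cubes $Q'$ have bounded overlap. Summing over the cubes and the groups, and using (7), we obtain

$$v(\lambda\varepsilon)\lesssim\lambda^nK_n(\varepsilon)\log^2(1/\varepsilon)\,v(\varepsilon).$$

**Lower bound.** Put $\sigma=\sqrt{2\varepsilon}$. We may assume that $(\sqrt n+1)\sigma\le1$. Otherwise $K_n(\sqrt\varepsilon)\lesssim1$, while always $D_{n,m}\ge1$.

Choose a Kakeya set $E_0$ with $\operatorname{vol}E_0^\sigma\le2/K_n(\sigma)$. For each $\theta$ in a finite $\sigma$-net of $S^{n-1}$, choose a segment $[p_\theta,p_\theta+\theta]$ in $E_0$. Translate it by an integer vector so that $p_\theta\in[0,1]^n$. Let $E$ be the union of the translated segments. Then $E^\sigma\subseteq(E_0^\sigma+Z^n)\cap[-2,3]^n$, so

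$$\operatorname{vol}E^\sigma\lesssim1/K_n(\sigma). \tag{9}$$

Put $z_\theta=\sigma p_\theta$ and $I_\theta=[z_\theta,z_\theta+\sigma\theta]\subset B$. Define

$$\varphi_\theta(x)=\tfrac12\Big(\operatorname{dist}(x,\,z_\theta+R_+\theta)+\sigma|x-z_\theta|\Big).$$

This function is convex and 1-Lipschitz, and it vanishes at $z_\theta$. If $\varphi_\theta(x)\le\varepsilon$, then $x$ is within $\sigma^2$ of the ray and within $\sigma$ of $z_\theta$. Hence

$$\{\varphi_\theta\le\varepsilon\}\subseteq I_\theta^{\sigma^2}\subseteq\sigma E^\sigma. \tag{10}$$

On the other hand, for $x\in B$ we can choose $\theta$ with $\big|x-|x|\theta\big|\le\sigma$. Then

$$\varphi_\theta(x)\le\tfrac12(\sqrt n+3)\sigma=\lambda\varepsilon,\qquad\text{where }\lambda=(\sqrt n+3)/\sigma. \tag{11}$$

We now add functions that make the graph in Lemma 5.1 connected without adding much volume. Choose a maximal subfamily of the $I_\theta$ with mutual distances greater than $2\sigma^2$. Their $\sigma^2$-neighborhoods are disjoint subsets of $\sigma E^\sigma$, each of volume $\gtrsim\sigma^{2n-1}$. Join each chosen segment to the origin by $[0,z_\theta]$. The $\varepsilon$-neighborhood of each such link has volume $\lesssim\sigma^{2n-1}$, so their total volume is $\lesssim\sigma^n\operatorname{vol}E^\sigma$.

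Join each remaining $I_\theta$ to a chosen segment by a link of length at most $2\sigma^2$. The $\varepsilon$-neighborhoods of these links lie in $\sigma E^{3\sigma}$.

Let $\Phi$ consist of the $\varphi_\theta$ and the distance functions to the $I_\theta$ and to all the links. Its graph is connected, so Lemma 5.1 gives a convex 1-Lipschitz $F$ with $g=\min_{\varphi\in\Phi}\varphi$. By (3), (9) and (10),

$$v(\varepsilon)\lesssim\sigma^n/K_n(\sigma).$$

By (11), $W(\lambda\varepsilon)=B$. Since $\lambda^n\sigma^n\lesssim1$, it follows that

$$D_{n,m}(\varepsilon)\gtrsim K_n(\sigma)\gtrsim K_n(\sqrt\varepsilon).\qquad\square$$

**Remark 6.1** The projective transformation and the passage from $\sigma$ to $\sigma^2$ are the devices with which Tao [21] compared the Kakeya and Nikodym maximal functions. A related estimate for the doubling of unions of tubes in $R^3$ appears in [22]. The connection with optimization comes from Lemma 2.1(ii) and Lemma 5.1.

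In the plane the order can be determined exactly.

**Theorem 6.2** *For $m\ge2$ and $0<\varepsilon\le1/2$,*

$$\log(1/\varepsilon)\lesssim D_{2,m}(\varepsilon)\lesssim\log(1/\varepsilon).$$

*Proof* The lower bound follows from Theorem 6.1 and Lemma 2.3(i).

For the upper bound, keep $\rho,\tau,S$ and $G$ from the preceding proof. Choose $N\lesssim1/\rho$ equally spaced directions such that every unit vector is within $\rho/2$ of one of them. Let $(x,z)\in G$ and $r=|x-z|\le2$.

If $r>0$, take a direction $\omega$ within $\rho/2$ of $(z-x)/r$. By (8), $x+t\omega\in S^\rho$ for $(1-\tau)r\le t\le r$. Thus $M\mathbf 1_{S^\rho}(x)\ge\tau/2$. This also holds if $r=0$, since then $x\in S$. Lemma 2.3(iii) and (7) now give

$$v(\lambda\varepsilon)\lesssim\tau^{-2}\log N\operatorname{vol}S^\rho\lesssim\lambda^2\log(1/\varepsilon)\,v(\varepsilon).\qquad\square$$

**Corollary 6.1** *Let $n,m\ge2$. The following statements are equivalent.*

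(i) *For every $\eta>0$ there is $c$ such that*
$$v(\lambda\varepsilon)\le c\,\varepsilon^{-\eta}\lambda^nv(\varepsilon)$$
*for all $0<\varepsilon\le1/2$, all $\lambda\ge1$ and all convex 1-Lipschitz $F:B\to2^{R^m}$.*

(ii) *The Minkowski form of the Kakeya conjecture holds in $R^n$.*

*In particular, (i) holds for $n=2$ and $n=3$.*

*Proof* The equivalence follows from Theorem 6.1. The last assertion follows from Theorem 6.2 and Lemma 2.3(ii). □

**Remark 6.2** For single-valued 1-Lipschitz functions on $B$ we have $R\le2$, so Theorem 4.1 proves (i) unconditionally for all $n$ and $m$. The dependence on the Kakeya problem is therefore due to set-valuedness, and it is already present with two criteria. The recent preprint [13] announces that four-dimensional Kakeya sets have full Hausdorff dimension; none of our proofs uses that result.

## References

1. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika **35**, 274–291 (1988)
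2. Chen, B., Han, Y.: Contractibility of the solution sets for set optimization problems. arXiv:2311.15185 (2023)
3. Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N.: Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142 (2026)
4. Deng, S.: On approximate solutions in convex vector optimization. SIAM J. Control Optim. **35**, 2128–2136 (1997)
5. Dutta, J., Vetrivel, V.: On approximate minima in vector optimization. Numer. Funct. Anal. Optim. **22**, 845–859 (2001)
6. Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)
7. Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Math. Oper. Res. **31**, 253–266 (2006)
8. Katz, N.H.: Maximal operators over arbitrary sets of directions. Duke Math. J. **97**, 67–79 (1999)
9. Keich, U.: On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $R^2$. Bull. Lond. Math. Soc. **31**, 213–221 (1999)
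10. Kneser, M.: Über den Rand von Parallelkörpern. Math. Nachr. **5**, 241–251 (1951)
11. Kutateladze, S.S.: Convex $\varep$-programming. Sov. Math. Dokl. **20**, 391–393 (1979)
12. Loridan, P.: $\varepsilon$-solutions in vector minimization problems. J. Optim. Theory Appl. **43**, 265–276 (1984)
13. OpenAI: Every four-dimensional Kakeya set has full Hausdorff dimension. Preprint, github.com/openai/math (2026)
14. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proc. 41st IEEE FOCS, pp. 86–92 (2000)
15. Patel, N.R., Smith, R.L., Zabinsky, Z.B.: Pure adaptive search in Monte Carlo optimization. Math. Program. **43**, 317–328 (1989)
16. Qiu, Q., Yang, X.: Some properties of approximate solutions for vector optimization problem with set-valued functions. J. Glob. Optim. **47**, 1–12 (2010)
17. Rong, W.D., Wu, Y.N.: $\varepsilon$-weak minimal solutions of vector optimization problems with set-valued maps. J. Optim. Theory Appl. **106**, 569–579 (2000)
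18. Stein, E.M.: Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton (1993)
19. Strömberg, J.-O.: Maximal functions associated to rectangles with uniformly distributed directions. Ann. of Math. **107**, 399–402 (1978)
20. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. Optimization **73** (2024)
21. Tao, T.: The Bochner–Riesz conjecture implies the restriction conjecture. Duke Math. J. **96**, 363–375 (1999)
22. Wang, H., Zahl, J.: Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655 (2025)
23. Ward, J.: Structure of efficient sets for convex objectives. Math. Oper. Res. **14**, 249–257 (1989)
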